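\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KLmin}{\underline{\KL}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sw}{\bar w}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of the general bounds on Bayesian coreset quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian coreset is a small weighted sample that stands in for a large data set during posterior inference. Campbell (2024) proved two general lower bounds on the Kullback--Leibler (KL) error of this substitution, each by a separate Laplace-type calculation with several cases. This work derives both from two elementary estimates. The first compares the coreset density near the point of concentration with the density on one ball, displaced along the gradient. The second is a midpoint inequality, needed only when the coreset weights sum to more than the sample size. The argument involves no truncated Gaussian integrals and no optimization over the total weight. It recovers both theorems in full, and shows that the gradient rate hypothesis of the second is unnecessary. A direct proof of the accompanying upper bound is also included.
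\end{abstract}

\section{Introduction}

Standard posterior sampling algorithms evaluate the log-likelihood many times, and each evaluation costs a pass over the data. \emph{Bayesian coresets} \cite{Huggins16} reduce this cost by keeping a few observations and reweighting them. The weights can be chosen by importance sampling \cite{Huggins16}, by sparse approximation \cite{Campbell19}, or by optimization on a random subsample \cite{Chen22,Naik22}. Early guarantees on the resulting KL error required special structure. They include upper bounds for exponential families and strongly log-concave models \cite{Chen22,Naik22}, and a lower bound for the Gaussian location model \cite[Prop.~1]{Manousakas20}.

Campbell \cite{Campbell24} gave a general theory. Its two lower bounds \cite[Thms.~3.3 and~3.5]{Campbell24} show that a coreset must be inaccurate if its log-likelihood gradient at a single point, or its total weight, is too far from that of the full data. The original proofs are the only ones we know of. Each writes the Hellinger affinity of the two posteriors in terms of three integrals, and estimates all three by completing squares. The first proof then treats truncated Gaussian integrals in two regimes, extracts its main term from a cancellation among three approximate quadratics, and minimizes over a scaling factor. The second starts afresh and treats three ranges of the total weight.

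This article gives a shorter route. The central observation is that a probability density cannot be large at a point if it is even larger throughout some ball of appreciable volume. A large gradient supplies such a ball, a short step uphill. The coreset density is therefore low on the small region that carries the true posterior (Proposition~\ref{prop:main}). In particular:
\begin{itemize}
\item the three inequalities in Campbell's two theorems (Theorems~\ref{thm:first} and~\ref{thm:second} below) correspond to three choices of the step length, with one remaining term supplied by midpoint concavity (Proposition~\ref{prop:narrow});
\item rescaling the weights does not change which way is uphill, so a single ball handles all scalings;
\item the main estimate needs neither concavity of the coreset log-likelihood nor a rate condition on its gradient, and holds for all weights at once (Corollary~\ref{cor:all}).
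\end{itemize}
For completeness we also prove the third main result of \cite{Campbell24}, an upper bound whose original proof was already short (Theorem~\ref{thm:upper}). Appendix~\ref{sec:proofs} contains all proofs. They use only Taylor's theorem and the Jensen and Cauchy--Schwarz inequalities.

Several ingredients are borrowed. Localizing the affinity by Cauchy--Schwarz is Campbell's first step as well. Bounding a normalizing constant by the contribution of one small set is classical in Bayesian asymptotics \cite{Schwartz65,Ghosal00}. The principle that a large score forces a small density is also familiar; see \cite[Lem.~39]{Gupta23} for Gaussian-smoothed densities. The midpoint estimate is a local version, at order $1/2$, of the fact that Gaussians maximize R\'enyi entropy among strongly log-concave densities \cite[Cor.~2.8]{Melbourne21}. The contribution here is to show that these crude estimates, applied at one well-chosen scale, suffice for the full theorems.

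\textbf{Notation.} Limits are taken as $N\to\infty$, and dependence on $N$ is usually left implicit. The statement $X\geq Y-O_p(1)$ means that $X\geq Y-C$ with probability tending to one, for some sequence $C$ bounded in probability. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\log_+x=\log\max\{1,x\}$. Distributions and their densities share a symbol.

\section{Background}

Let $\pi_0$ be a fixed prior on a space $\Theta$, and let $\ell_1,\dots,\ell_N:\Theta\to\reals$ be random potentials, typically the log-likelihoods of $N$ observations. For weights $w\in\reals_+^N$, which may depend on the data, set
\[
\ell_w=\sum_{n=1}^N w_n\ell_n,\qquad
\pi_w(\dd\theta)=\frac{e^{\ell_w(\theta)}\,\pi_0(\dd\theta)}{Z(w)},\qquad
\sw=\sum_{n=1}^N w_n.
\]
Only weights with a finite normalizing constant $Z(w)$ are considered. Taking every $w_n=1$ gives the full log-likelihood $\ell$ and the posterior $\pi$. A coreset has few nonzero weights, although sparsity plays no role in the general bounds. No independence of the potentials is assumed.

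\section{Lower bounds on coreset error}\label{sec:lower}

The bounds in this section apply to both directions of the KL divergence, and so are stated for
\[
\KLmin(w)=\min\{\KL(\pi_w\|\pi),\KL(\pi\|\pi_w)\}.
\]
The starting point is a simplified form of \cite[Lem.~3.1]{Campbell24}. It says that the divergence is large whenever the two posteriors overlap little on a set holding most of the mass of $\pi$.

\begin{lemma}[Overlap bound]\label{lem:overlap}
For every measurable $S\subseteq\Theta$ and every $w$,
\[
e^{-\KLmin(w)}\leq 2\pi(S^c)+2\left(\int_S\sqrt{\pi\pi_w}\right)^2.
\]
\end{lemma}

We now adopt the setting of \cite{Campbell24}. Let $\Theta\subseteq\reals^d$ be measurable, with $d$ fixed, and let $\theta_0$ be an interior point near which each $\ell_n$ is differentiable. Fix a matrix $H\succ0$ and a positive sequence $r\to0$, and define
\[
g=\nabla\ell(\theta_0),\qquad g_w=\nabla\ell_w(\theta_0),\qquad
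B=\{\theta:(\theta-\theta_0)^TH(\theta-\theta_0)\leq r^2\}.
\]

\begin{assumption}\label{assum:one}
The prior has a Lebesgue density with $\pi_0(\theta_0)>0$. For large $N$, this density and all the $\ell_n$ are twice differentiable on $B$. Moreover,
\[
\sup_{\theta\in B}\left\|-\tfrac1N\nabla^2\ell(\theta)-H\right\|=o_p(1),\qquad
\|g/N\|=O_p(N^{-1/2}),\qquad Nr^2\to\infty.
\]
\end{assumption}

The first theorem concerns coresets whose normalized curvature is asymptotically correct and whose normalized gradient is small. In both theorems, the factors written $\Omega_p(1)$ in \cite{Campbell24} appear as deterministic constants.

\begin{theorem}[{\cite[Thm.~3.3]{Campbell24}}]\label{thm:first}
Let Assumption~\ref{assum:one} hold, and suppose that
\[
\sup_{\theta\in B}\left\|-\tfrac1{\sw}\nabla^2\ell_w(\theta)-H\right\|=o_p(1),\qquad
\|g_w/\sw\|=o_p(r).
\]
Write $\Delta=\|g/N-g_w/\sw\|$. Then for some constant $c_0>0$,
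\begin{align}
\KLmin(w)&\geq c_0\min\left\{-\log\pi(B^c),\ \frac{N\sw}{N+\sw}\Delta^2+d\log\frac{(N+\sw)^2}{N\max\{\sw,r^{-2}\}}\right\}-O_p(1),\label{eq:unscaled}\\
\inf_{\alpha\geq0}\KLmin(\alpha w)&\geq\tfrac12\min\left\{-\log\pi(B^c),\ d\log(N\Delta^2)\right\}-O_p(1).\label{eq:scaled}
\end{align}
\end{theorem}

The second theorem permits large gradients, given one-sided control of the potentials outside $B$. Call $f$ \emph{$L$-smooth below at $\theta_0$} if
\[
f(\theta)\geq f(\theta_0)+\nabla f(\theta_0)^T(\theta-\theta_0)-\tfrac L2\|\theta-\theta_0\|^2\qquad\text{for all }\theta\in\Theta.
\]

\begin{assumption}\label{assum:two}
For some $L_0,\dots,L_N>0$, the function $\log\pi_0$ is $L_0^2$-smooth below at $\theta_0$ and each $\ell_n$ is $L_n^2$-smooth below at $\theta_0$. The average $\frac1N\sum_{n=1}^NL_n^2$ converges in probability to a constant $L^2>0$.
\end{assumption}

\begin{theorem}[{\cite[Thm.~3.5]{Campbell24}}]\label{thm:second}
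Let Assumptions~\ref{assum:one} and~\ref{assum:two} hold. Suppose there are constants $\mu,\beta>0$ such that, with probability tending to one,
\[
-\tfrac1{\sw}\nabla^2\ell_w\succeq\mu H\ \text{ on }B,\qquad
\tfrac1{\sw}\sum_nw_nL_n^2\leq\beta L^2.
\]
Then
\begin{equation}\label{eq:large}
\KLmin(w)\geq\tfrac12\min\left\{-\log\pi(B^c),\ d\log\left(N\min\{\|g_w/\sw\|^2,1\}\right)\right\}-O_p(1).
\end{equation}
\end{theorem}

The original statement also requires $\|g_w/\sw\|=\omega_p(r)$, which we have dropped. The proof does not use the conditions on $\log\pi_0$ and $\frac1N\sum_nL_n^2$ in Assumption~\ref{assum:two} either.

Both theorems rest on one estimate with a free length scale. Let $D(t)$ be the closed Euclidean ball of radius $t$ about $\theta_0$. Under Assumption~\ref{assum:one} the prior density is continuous and positive at $\theta_0$, so we may fix $R\in(0,1]$ with
\begin{equation}\label{eq:prior}
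D(R)\subseteq\Theta,\qquad \sup_{D(R)}\pi_0\leq2\inf_{D(R)}\pi_0.
\end{equation}
Denote the first-order Taylor remainder of $\ell_w$ by $Q_w(\theta)=\ell_w(\theta)-\ell_w(\theta_0)-g_w^T(\theta-\theta_0)$.

\begin{definition}\label{def:admissible}
Given $K\geq1$, a length $t\in[0,R]$ is \emph{$K$-admissible for $w$} if
\begin{gather}
Q_w(\theta)\leq K\sw\|\theta-\theta_0\|^2\ \text{ on }B,\qquad
Q_w(\theta)\geq-K\sw\|\theta-\theta_0\|^2\ \text{ on }D(t),\label{eq:remainder}\\
\sw t^2\leq\|g_w\|t+1.\label{eq:length}
\end{gather}
\end{definition}

Condition \eqref{eq:length} holds if $t\leq\|g_w/\sw\|$ or if $t\leq\sw^{-1/2}$. Informally, these two lengths are the displacement and the width of the coreset posterior. The next result says that the error is large when either is much greater than $N^{-1/2}$.

\begin{proposition}[Displaced or diffuse coresets]\label{prop:main}
Let Assumption~\ref{assum:one} hold and fix $K\geq1$. There is a constant $c\in(0,1]$ such that, for every $w$ and every $t$ that is $K$-admissible for $w$,
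\[
\KLmin(w)\geq\min\{-\log\pi(B^c),\,T_1\}-O_p(1),\qquad
T_1=c\min\{N,\sw\}t^2+\tfrac d2\log_+(Nt^2).
\]
Neither the $O_p(1)$ term nor the event on which the bound holds depends on $w$ or $t$.
\end{proposition}

Inequality \eqref{eq:unscaled} also detects the opposite failure, in which $\sw\gg N$ and the coreset posterior is too concentrated.

\begin{proposition}[Overconcentrated coresets]\label{prop:narrow}
Let Assumption~\ref{assum:one} hold. Uniformly over $w\neq0$ satisfying $-\nabla^2\ell_w\succeq\sw H/2$ on $B$,
\[
\KLmin(w)\geq\min\{-\log\pi(B^c),\,T_2\}-O_p(1),\qquad T_2=\tfrac d2\log(\sw/N).
\]
\end{proposition}

The theorems follow by substitution. Up to constant factors, the required lengths are as follows.
\begin{center}
\begin{tabular}{lll}
Inequality & Length $t$ & Propositions used\\ \hline
\eqref{eq:unscaled} & $\max\{\|g_w/\sw\|,\ \min\{\sw^{-1/2},r\}\}$ & \ref{prop:main} and \ref{prop:narrow}\\
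\eqref{eq:scaled} & $\|g_w/\sw\|$ & \ref{prop:main}\\
\eqref{eq:large} & $\min\{\|g_w/\sw\|,1\}$ & \ref{prop:main}
\end{tabular}
\end{center}

\section{Lower bound application: potentials with bounded curvature}

When the individual potentials have bounded Hessians, condition \eqref{eq:remainder} is automatic, and nothing needs to be assumed about how the coreset was built. Examples include logistic regression with bounded covariates and the Cauchy location likelihood, which is not log-concave.

\begin{corollary}\label{cor:all}
Let Assumption~\ref{assum:one} hold, and suppose that $\|\nabla^2\ell_n\|\leq2K$ on $D(R)$ for all $n$ and a constant $K\geq1$. Then, uniformly over $w\neq0$ and $\alpha\geq0$, with $t=\min\{\|g_w/\sw\|,R\}$,
\[
\KLmin(\alpha w)\geq\min\left\{-\log\pi(B^c),\ c\min\{N,\alpha\sw\}t^2+\tfrac d2\log_+(Nt^2)\right\}-O_p(1).
\]
\end{corollary}

For instance, suppose that $1\leq M=o(N)$, $\sw=\Omega_p(N)$, $\|g_w/\sw\|=\Omega_p(M^{-1/2})$, and $-\log\pi(B^c)=\Omega_p(N/M)$. These are the rates that arise for importance-weighted coresets of size $M$ in \cite[Sec.~4.1]{Campbell24}. The corollary then gives $\KLmin(w)=\Omega_p(N/M)$, and an error of at least $\frac d2\log(N/M)-O_p(1)$ after the best rescaling.

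\section{Upper bounds on coreset error}

In this section $\Theta$ is arbitrary and each $\ell_n$ is $\pi$-integrable. For $v\in\reals^N$, let $\bar\ell_v=\sum_nv_n(\ell_n-\int\pi\ell_n)$.

\begin{definition}[{\cite[Def.~5.2]{Campbell24}}]
Let $A\succeq0$ be an $N\times N$ matrix, and let $h:\reals_+\to\reals_+$ be monotone with $\lim_{x\to0}h(x)=h(0)=0$. The potentials are \emph{$(h,A)$-subexponential} if $\log\int\pi e^{\bar\ell_v}\leq h(v^TAv)$ whenever $v^TAv\leq1$.
\end{definition}

\begin{theorem}[{\cite[Thm.~5.3]{Campbell24}}]\label{thm:upper}
For $(h,A)$-subexponential potentials and any $w\in\reals_+^N$ with $4(w-1)^TA(w-1)\leq1$,
\[
\KL(\pi\|\pi_w)+\KL(\pi_w\|\pi)\leq h\left(4(w-1)^TA(w-1)\right).
\]
\end{theorem}

The original bounds the larger of the two divergences, treating each separately by Jensen's inequality. Adding them first cancels the normalizing constant, so that one such step is enough.

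\section{Conclusions}

Campbell's lower bounds follow from comparing density values: at a point and on a displaced ball, or at two points and their midpoint. This view unifies the small-gradient and large-gradient regimes, and makes uniformity over rescaling automatic. Like the original statements, the results here are for fixed dimension and do not identify the sharp constant in front of the quadratic term of \eqref{eq:unscaled}. Finding that constant, or useful bounds when $d$ grows with $N$, would call for finer estimates.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Jensen's inequality gives $\KL(\pi\|\pi_w)=-2\int\pi\log\sqrt{\pi_w/\pi}\geq-2\log\int\sqrt{\pi\pi_w}$, and the right side is symmetric in the two distributions. By Cauchy--Schwarz, $\int_{S^c}\sqrt{\pi\pi_w}\leq\sqrt{\pi(S^c)}$. Now use $(x+y)^2\leq2x^2+2y^2$.
\end{proof}

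\paragraph{Conventions for the lower bounds.}
Translate so that $\theta_0=0$. Let $\lambda>0$ be the least eigenvalue of $H$, and put $\gamma=\|g\|/\sqrt N=O_p(1)$. By Assumption~\ref{assum:one} and $r\to0$, with probability tending to one,
\[
D(N^{-1/2})\subseteq B\subseteq D(R),\qquad
\tfrac12H\preceq-\tfrac1N\nabla^2\ell\preceq2H\ \text{ on }B.
\]
We work on this event. The notation $x\lesssim y$ means $x\leq Cy$, where $C\geq1$ depends only on $d,H,K$ and, continuously, on $\gamma$. Thus $\log C=O_p(1)$, uniformly in $w$ and $t$.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $D'\subseteq D(R)$ be a ball of radius $\rho>0$ with any centre. For $\theta\in D(R)$ and $y\in D'$, \eqref{eq:prior} gives $\pi_w(y)\geq\frac12\pi_w(\theta)e^{\ell_w(y)-\ell_w(\theta)}$. Integrating over $y$ and using $\pi_w(D')\leq1$ yields
\begin{equation}\label{eq:ball}
\pi_w(\theta)\lesssim\rho^{-d}\exp\Big(\ell_w(\theta)-\inf_{D'}\ell_w\Big).
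\end{equation}
We apply this once to each posterior.

\emph{The full posterior.} By Taylor's theorem, $\ell-\ell(0)\geq-\gamma-\|H\|$ on $D(N^{-1/2})$, while for $\theta\in B$,
\[
\ell(\theta)-\ell(0)\leq\gamma\sqrt N\|\theta\|-\tfrac\lambda4N\|\theta\|^2\leq\tfrac{2\gamma^2}{\lambda}-\tfrac\lambda8N\|\theta\|^2.
\]
So \eqref{eq:ball}, with unit weights and $D'=D(N^{-1/2})$, gives $\pi(\theta)\lesssim N^{d/2}e^{-\lambda N\|\theta\|^2/8}$ on $B$. Since $\int_{\reals^d}e^{-\lambda N\|\theta\|^2/16}\,\dd\theta\lesssim N^{-d/2}$, it follows that for every $\rho>0$,
\begin{equation}\label{eq:full}
\sup_B\pi\lesssim N^{d/2},\qquad
\left(\int_B\sqrt\pi\right)^2\lesssim N^{-d/2},\qquad
\pi(B\setminus D(\rho))\lesssim e^{-\lambda N\rho^2/16}.
\end{equation}

\emph{The coreset posterior.} We may assume $Nt^2>1$, since otherwise $T_1\leq1$ and the claim follows from $\KLmin(w)\geq0$. Set
\[
\epsilon=\frac1{34K},\qquad\rho=\epsilon t,\qquad S=B\cap D(\rho).
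\]
Choose a unit vector $u$ with $g_w^Tu=\|g_w\|$, and let $D'$ be the ball of radius $\rho$ centred at $3\rho u$. Then $D'\subseteq D(4\rho)\subseteq D(t)$. By \eqref{eq:remainder} and then \eqref{eq:length},
\begin{align*}
\inf_{D'}\ell_w-\sup_S\ell_w
&\geq\left(2\rho\|g_w\|-16K\sw\rho^2\right)-\left(\rho\|g_w\|+K\sw\rho^2\right)\\
&=\epsilon\left(\|g_w\|t-\tfrac12\sw t^2\right)\geq\tfrac\epsilon2\sw t^2-1.
\end{align*}
Hence \eqref{eq:ball} gives $\sup_S\pi_w\lesssim t^{-d}e^{-\epsilon\sw t^2/2}$.

\emph{The overlap.} Combining this with \eqref{eq:full},
\begin{align*}
\left(\int_S\sqrt{\pi\pi_w}\right)^2&\leq\sup_S\pi_w\left(\int_B\sqrt\pi\right)^2\lesssim(Nt^2)^{-d/2}e^{-\epsilon\sw t^2/2},\\
\pi(B\setminus S)&\lesssim e^{-\lambda\epsilon^2Nt^2/16}\lesssim(Nt^2)^{-d/2}e^{-\lambda\epsilon^2Nt^2/32}.
\end{align*}
With $c=\min\{\epsilon/2,\lambda\epsilon^2/32\}$, both right sides are at most $e^{-T_1}$. Lemma~\ref{lem:overlap} therefore gives $e^{-\KLmin(w)}\lesssim\pi(B^c)+e^{-T_1}$. Take logarithms.
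\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:narrow}]
The function $\ell_w$ is $(\lambda\sw/2)$-strongly concave on the convex set $B$. Together with \eqref{eq:prior}, this shows that for $x,y\in B$,
\[
\sqrt{\pi_w(x)\pi_w(y)}\leq2\,\pi_w\!\left(\frac{x+y}2\right)e^{-\lambda\sw\|x-y\|^2/16}.
\]
Integrate over $B\times B$. The map $(x,y)\mapsto(\frac{x+y}2,x-y)$ preserves volume, so
\[
\left(\int_B\sqrt{\pi_w}\right)^2\leq2\pi_w(B)\int_{\reals^d}e^{-\lambda\sw\|z\|^2/16}\,\dd z\lesssim\sw^{-d/2}.
\]
As $\sup_B\pi\lesssim N^{d/2}$ by \eqref{eq:full}, Lemma~\ref{lem:overlap} with $S=B$ gives $e^{-\KLmin(w)}\lesssim\pi(B^c)+(N/\sw)^{d/2}$. Take logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Let $K=\max\{1,\|H\|\}$, so that $D(r/\sqrt K)\subseteq B\subseteq D(R)$. With probability tending to one, $\|g_w/\sw\|\leq r$ and $\frac12H\preceq-\nabla^2\ell_w/\sw\preceq2H$ on $B$. Taylor's theorem then gives \eqref{eq:remainder} for every $t\leq r/\sqrt K$. Both lengths chosen below lie between $\|g_w/\sw\|/\sqrt K$ and $r/\sqrt K$, and so satisfy
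\begin{equation}\label{eq:delta}
\Delta^2\leq2\gamma^2/N+2Kt^2.
\end{equation}

For \eqref{eq:scaled}, take $t=\|g_w/\sw\|/\sqrt K$. Condition \eqref{eq:remainder} and the inequality $\sw t^2\leq\|g_w\|t$ are preserved when $w$ is multiplied by any $\alpha\geq0$. Thus $t$ is $K$-admissible for every $\alpha w$. By \eqref{eq:delta}, $\log(N\Delta^2)\leq\log_+(Nt^2)+\log(2\gamma^2+2K)$, and Proposition~\ref{prop:main} gives the claim.

For \eqref{eq:unscaled}, take $t=\max\{\|g_w/\sw\|,\min\{\sw^{-1/2},r\}\}/\sqrt K$. This is $K$-admissible, because $t\leq\|g_w/\sw\|$ or $t\leq\sw^{-1/2}$. Propositions~\ref{prop:main} and~\ref{prop:narrow} together give
\[
\KLmin(w)\geq\min\{-\log\pi(B^c),\,\max\{T_1,T_2\}\}-O_p(1).
\]
By \eqref{eq:delta} and the choice of $t$,
\[
\frac{N\sw}{N+\sw}\Delta^2\leq2\gamma^2+2K\min\{N,\sw\}t^2,\qquad
\frac{(N+\sw)^2}{N\max\{\sw,r^{-2}\}}\leq4K\max\left\{Nt^2,\frac{\sw}N\right\}.
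\]
The second entry of the minimum in \eqref{eq:unscaled} is therefore at most
\[
(2K/c+2)\max\{T_1,T_2\}+2\gamma^2+d\log(4K).
\]
Since $-\log\pi(B^c)\geq0$, \eqref{eq:unscaled} follows with $c_0=(2K/c+2)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
On the event in the hypothesis, concavity gives $Q_w\leq0$ on $B$. Summing the smoothness inequalities with weights $w_n$ gives $Q_w(\theta)\geq-\frac12\beta L^2\sw\|\theta\|^2$ on $\Theta$. So $t=R\min\{\|g_w/\sw\|,1\}$ is $K$-admissible with $K=\max\{1,\beta L^2/2\}$. Apply Proposition~\ref{prop:main}, noting that
\[
T_1\geq\tfrac d2\log\left(N\min\{\|g_w/\sw\|^2,1\}\right)+d\log R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Taylor's theorem gives $|Q_{\alpha w}(\theta)|\leq K\alpha\sw\|\theta\|^2$ on $D(R)\supseteq B$, and the choice of $t$ gives $\alpha\sw t^2\leq\|g_{\alpha w}\|t$. Thus $t$ is $K$-admissible for $\alpha w$, and Proposition~\ref{prop:main} applies.
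\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $X=\bar\ell_{w-1}$ and $\psi(s)=\log\int\pi e^{sX}$. Subexponentiality at $v=2(w-1)$ gives $\psi(2)\leq h(4(w-1)^TA(w-1))<\infty$. In particular $\psi(1)$ is finite, $\pi_w=\pi e^{X-\psi(1)}$, and $X$ is $\pi_w$-integrable. Since $\int\pi X=0$,
\[
\KL(\pi\|\pi_w)=\psi(1)\geq0,\qquad\KL(\pi_w\|\pi)=\int\pi_wX-\psi(1).
\]
By Jensen's inequality, their sum is $\int\pi_wX\leq\log\int\pi_we^X=\psi(2)-\psi(1)\leq\psi(2)$.
\end{proof}

\end{document}
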